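\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round,comma]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pmn}{\{-1,1\}^n}
\newcommand{\sgn}{\mathsf{sign}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\hfill$\Box$\medskip}

\title{Learning Decision Trees over Arbitrary Smoothed Distributions\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

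\begin{abstract}
Decision trees are learnable in polynomial time from random examples over a smoothed product distribution. The known algorithms collect the heavy Fourier coefficients of the target and rebuild it from them, and both steps depend on the independence of the attributes. \citet{KT08} asked whether smoothing helps when the original distribution is arbitrary.

We show that it does when the attributes are thresholded noisy measurements and the learner sees the measurements. Take any distribution on $[-1,1]^n$, apply the perturbation proposed by Kalai and Teng, and add Gaussian noise of any fixed positive variance. We learn decision trees of size $s$ and any depth, with one unknown threshold per attribute, in time $\poly(n,s,1/\eps,1/\delta)$. The algorithm uses only independent random examples from a single perturbed distribution and knows nothing about the dependencies among the attributes. It also learns additive ensembles of trees and DNF expressions in which every point satisfies $O(1)$ terms.

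Our approach replaces the Fourier spectrum by an interventional spectrum, which coincides with it over product distributions. We prove that the heavy low-degree components of this spectrum determine the target, although they are not orthogonal, and that they can be found from passive examples with polynomial effort.
\end{abstract}

\section{Introduction}
The fastest known algorithm for PAC learning decision trees of size $s$ from random examples takes time $n^{O(\log s)}$ \citep{EH89}, and cryptographic assumptions rule out polynomial time \citep[see][]{Vardi26}. Restricting to the uniform distribution does not seem to help. The problem then still contains the learning of $\log n$-juntas \citep{MOS04}, for which statistical query algorithms need superpolynomial time \citep{BFJ94}. Membership queries change the picture: they give polynomial-time algorithms for decision trees \citep{KM93,Bshouty95} and, over product distributions, for DNF expressions \citep{Jackson97}. But a learner can rarely choose its own inputs.

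\citet{KT08} and \citet*{KST09} found a way around these barriers that needs no queries. Following \citet{ST04}, they perturb the means of a product distribution at random, and they show that decision trees and DNF expressions then become learnable in polynomial time. \citet{Feldman12} gave a simple account of this phenomenon in two independent steps. First, after the perturbation every subset of a heavy low-degree Fourier coefficient is itself fairly heavy, so a greedy search finds all of them. Second, these coefficients determine the target and allow it to be reconstructed.

The remaining assumption, that the attributes are independent, is a strong one. \citet[Sec.~6]{KT08} therefore proposed to start from an \emph{arbitrary} distribution on the cube and to alter each bit independently, at randomly chosen rates. Progress beyond product distributions has required both a simpler target and a structured distribution: \citet{CK25} learn $O(\log n)$-juntas over Markov random fields of logarithmic degree with a perturbed external field.

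For an arbitrary distribution both steps of the Fourier approach break down. Irrelevant attributes may be correlated with the label, so superpolynomially many monomials can look heavy and the greedy search explodes. There is also no known orthonormal basis in which to expand the target, and the distribution may be far too complex to learn one.

\subsection{Our Results}
We consider examples that are generated as follows. A point $v$ is drawn from an arbitrary distribution $\D$ on $[-1,1]^n$. Each coordinate is reset to $1$ with probability $a_i$ and to $-1$ with probability $b_i$. The rates $a_i,b_i$ are drawn once, uniformly from $[0,c]$, and are hidden from the learner. On the Boolean cube this is the perturbation of Kalai and Teng. The point is then measured with independent Gaussian noise of variance $\sigma^2$, which gives $u\in\R^n$. The learner sees $u$ and the value of a decision tree whose nodes ask whether $u_i>\tau_i$, for unknown thresholds $\tau_1,\dots,\tau_n\in[-1,1]$.

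\begin{theorem}[informal; see Th.~\ref{th:main} and Cor.~\ref{cor:trees}]
For all constants $\sigma>0$ and $c\in(0,1/2]$, and for every $\D$, decision trees of size $s$ are learnable in this model to error $\eps$, with probability $1-\delta$, in time $\poly(n,s,1/\eps,1/\delta)$.
\end{theorem}

The result holds for every bounded sum of $s$ terms, of any lengths, and allows zero-mean label noise. It therefore covers additive tree ensembles and DNF expressions in which each point satisfies a bounded number of terms. When $\D$ is a point mass, the bits read by the tree have a smoothed product distribution. We are not aware of an earlier polynomial-time algorithm that learns decision trees from a single source of random examples while allowing arbitrary dependencies in the underlying data.

Our approach keeps the two-step plan of \citet{Feldman12} and changes the spectrum. For a set $C$ of attributes, consider the average value of $f$ when the bits in $C$ are \emph{overwritten} by chosen values and the others are left as they are. Inclusion-exclusion over $C\subseteq A$ gives a function $Q_A$ of the bits in $A$, which we call an \emph{interventional component}. Over a product distribution, $Q_A$ is the term of the Fourier expansion indexed by $A$. Over any distribution, $Q_A$ vanishes unless $A$ lies on a path of the tree. Correlated irrelevant attributes thus cause no trouble. We prove three facts about these components.

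The first is that the heavy components of logarithmic degree determine $f$ (Th.~\ref{th:structure}). The components are not orthogonal and Parseval's identity is unavailable. Instead we regard them as the Taylor coefficients of a function that interpolates between two independent examples, and use analytic continuation.

The second is that components of logarithmic degree can be estimated from polynomially many random examples (Th.~\ref{th:estimate}). We construct a signed weight function that is supported on one orthant and has expectation almost exactly $1$, whatever the hidden noiseless point is. Weighting the examples by it has the effect of overwriting bits. A product of sufficiently accurate one-dimensional weights would be too large, so we use a sparse grid in which only a few coordinates are treated accurately at a time.

The third is that the random rates make all subsets of a heavy component heavy (Lemma~\ref{lem:hereditary}). This extends the key observation of \citet{KT08} and lets a greedy search find the components.

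We point out what we do not prove. The question of Kalai and Teng as literally posed is the case $\sigma=0$, and it remains open: we need the Gaussian noise, and we need to see more of $u_i$ than the bit that the tree reads. For Boolean data one additional bit per attribute is enough (Cor.~\ref{cor:onebit}). We also do not obtain polynomial time for general DNF expressions. Finally, the degree of our polynomial depends on $\sigma$ and $c$ and grows quickly as $\sigma\to0$. The resets cannot be dropped without a breakthrough, since for $c=0$, $\tau=0$ and $\D$ concentrated at the origin the problem is learning over the uniform distribution.

\medskip\noindent{\bf Related work.}
The behavior of greedy tree heuristics over smoothed product distributions was studied by \citet{BDM20} and \citet{BLQT21}. \citet{CGMV26} extend low-degree learning to classes of dependent distributions; for decision trees the low-degree method takes quasi-polynomial time. \citet{CKKMS24} use Gaussian smoothing in a different way, to relax the benchmark in agnostic learning of concepts of low intrinsic dimension. \citet{AFK13} learn sparse polynomials and trees of logarithmic depth over locally smooth distributions using queries that change $O(\log n)$ bits of an example. Our Theorem~\ref{th:estimate} can be viewed as a passive simulation of the averages of such queries.

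Several of our tools come from other areas. The averages that define $Q_A$ are the partial dependence functions of \citet{Friedman01}, and the resulting decomposition is used to explain known models \citep{HMW23}. The idea that measurement noise around a threshold identifies the effect of crossing it, through weights that balance the latent value, appears for a single variable in the work of \citet{EIWW20} on regression discontinuity designs. The sparse grid is the construction of \citet{Smolyak63}. The change of variable in our analytic continuation is the one used in the interpolation method of \citet{Barvinok16}.

\medskip\noindent{\bf Organization.}
Section~\ref{sec:structure} shows that the heavy components approximate the target. Section~\ref{sec:recover} develops the tools for finding them. The learning algorithm and its applications are in Section~\ref{sec:apps}.

\section{Preliminaries}
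We write $[n]=\{1,\dots,n\}$ and $\chi_A(x)=\prod_{i\in A}x_i$. For $x,e\in\pmn$ and $C\subseteq[n]$, the point $x^{C\leftarrow e}$ agrees with $e$ on $C$ and with $x$ elsewhere. For $f:\pmn\to\R$, let $f_{i,1}$ and $f_{i,-1}$ be $f$ with bit $i$ fixed, and let $\partial_if=(f_{i,1}-f_{i,-1})/2$. The \emph{spectral norm} of $f$ is the sum of the magnitudes of its coefficients in the basis $\{\chi_A\}$. We write $\|f\|_\infty=\max_x|f(x)|$, and $\|f\|_2=\E[|f(x)|^2]^{1/2}$ for the distribution of $x$ at hand.

A \emph{term} is a conjunction of literals on distinct variables, viewed as a $\{0,1\}$-valued function. The empty term is the constant $1$. An \emph{$s$-term sum} is a function $f:\pmn\to[-1,1]$ of the form $\sum_{j\le s}w_jt_j$, where the $t_j$ are terms and $|w_j|\le1$. A decision tree with $s$ leaves is an $s$-term sum.

\medskip\noindent{\bf Smoothed distributions.}
The constants $\sigma>0$ and $c\in(0,1/2]$ are fixed and known to the learner. All hidden constants, including degrees of polynomials, may depend on them. We denote the density of $N(0,\sigma^2)$ by $\varphi$, and we count operations on real numbers at unit cost.

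\begin{definition}\label{def:model}
Fix a distribution $\D$ on $[-1,1]^n$, thresholds $\tau\in[-1,1]^n$ and $f:\pmn\to[-1,1]$. Then draw the \emph{rates} $a_1,b_1,\dots,a_n,b_n$ independently and uniformly from $[0,c]$. Given the rates, independent examples $(u,y)$ are generated as follows.
\begin{enumerate}
\item Draw $v\sim\D$. Independently for each $i$, let $z_i=1$ with probability $a_i$, let $z_i=-1$ with probability $b_i$, and let $z_i=v_i$ otherwise.
\item Let $u=z+g$, where $g\sim N(0,\sigma^2I_n)$, and let $x_i=\sgn(u_i-\tau_i)$.
\item The label $y\in[-1,1]$ satisfies $\E[y\mid u]=f(x)$.
\end{enumerate}
The learner is given $n$, a size bound $s$ and the examples. It is not given $\D$, $\tau$ or the rates.
\end{definition}

Call a distribution on $\pmn$ a \emph{$p$-mixture} if it is a mixture of product distributions in each of which every literal has probability at least $p$. The number of mixture components is unrestricted. Conditioning on $z$ shows that, for all rates, $x$ in Definition~\ref{def:model} is distributed as a $p$-mixture for the constant $p=\pr[g_1>2]$.

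\medskip\noindent{\bf Interventional spectrum.}
For a function $f$, a distribution of $x$ and a set $A\subseteq[n]$, define
\begin{equation}\label{eq:def}
Q_A(e)=\sum_{C\subseteq A}(-1)^{|A\setminus C|}\,\E_x\big[f(x^{C\leftarrow e})\big].
\end{equation}
We write $Q_A^f$ when the function is not clear from the context. The component $Q_A$ is linear in $f$, depends only on the bits of $e$ in $A$, and satisfies $\|Q_A\|_\infty\le2^{|A|}\|f\|_\infty$. We have $Q_\emptyset=\E[f]$ and, by M\"obius inversion, $\sum_AQ_A=f$. If $x$ has a product distribution with means $\mu$, then $Q_A(e)$ is a multiple of $\prod_{i\in A}(e_i-\mu_i)$, and this is the usual Fourier expansion.

\section{Approximation from the Heavy Components}\label{sec:structure}
In this section $x$ is drawn from an arbitrary $p$-mixture, where $p\in(0,1/2]$ is a constant, and $f$ is an $s$-term sum. We first compute the components of a term. The resulting bound will limit the size of our search.

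\begin{lemma}\label{lem:term}
Let $t=\prod_{i\in V}\ell_i$ be a term, where $\ell_i$ is a literal of variable $i$. Then $Q^t_A=0$ unless $A\subseteq V$, and for $A\subseteq V$,
\begin{equation}\label{eq:term}
Q_A^t(e)=\E_x\Big[\prod_{i\in A}\big(\ell_i(e)-\ell_i(x)\big)\prod_{i\in V\setminus A}\ell_i(x)\Big],
\qquad \|Q^t_A\|_\infty\le(1-p)^{|V|-|A|}.
\end{equation}
Consequently $\sum_Ap^{|A|}\|Q^f_A\|_\infty\le s$.
\end{lemma}
\begin{proof}
If $i\in A\setminus V$, the summands for $C$ and $C\cup\{i\}$ in (\ref{eq:def}) cancel. If $A\subseteq V$, expanding the first product in (\ref{eq:term}) gives (\ref{eq:def}). That product has magnitude at most $1$, and the second product has expectation at most $(1-p)^{|V\setminus A|}$. The last claim follows from $\sum_{A\subseteq V}p^{|A|}(1-p)^{|V|-|A|}=1$ and linearity.
\end{proof}

This lemma allows the total size of the components of degree $j$ to grow like $p^{-j}$, so it does not justify truncating the sum $f=\sum_AQ_A$. The next lemma shows that truncation works once the degrees are reweighted.

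\begin{lemma}\label{lem:extrapolate}
There is $R>1$, depending only on $p$, such that for every $d\ge0$ there are real numbers $\lambda_0,\dots,\lambda_d$ of magnitude at most $4^d$ with
$$\Big\|f-\sum_{|A|\le d}\lambda_{|A|}Q_A\Big\|_2\le\frac{sR^{-d}}{R-1}.$$
\end{lemma}
\begin{proof}
For complex $\zeta$ let $\Phi^f(\zeta)=\sum_A\zeta^{|A|}Q^f_A$. This is a polynomial in $\zeta$ whose values are functions on $\pmn$, and $\Phi^f(1)=f$. We claim that
\begin{equation}\label{eq:ellipse}
\|\Phi^f(\zeta)\|_2\le s\qquad\text{whenever}\quad|\zeta|+|1-\zeta|\le1+p/2 .
\end{equation}
For a term $t$, equation (\ref{eq:term}) gives
$\Phi^t(\zeta)(e)=\E_x\prod_{i\in V}\big(\zeta\ell_i(e)+(1-\zeta)\ell_i(x)\big)$.
Let $e$ be an independent copy of $x$. By Jensen's inequality,
$$\|\Phi^t(\zeta)\|_2^2\le\E_{x,e}\prod_{i\in V}\big|\zeta\ell_i(e)+(1-\zeta)\ell_i(x)\big|^2 .$$
Condition on the two product distributions from which $x$ and $e$ are drawn. The factors become independent. By the triangle inequality in $L_2$, each has expectation at most $(|\zeta|+|1-\zeta|)^2(1-p)\le(1+p/2)^2(1-p)\le1$. So $\|\Phi^t(\zeta)\|_2\le1$, and (\ref{eq:ellipse}) follows by summing over the terms.

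We now map a disk into the region in (\ref{eq:ellipse}). Let
$$\beta=8/p,\qquad\alpha=1-\exp(-\beta),\qquad R=\frac{1+\alpha}{2\alpha},\qquad\Gamma(\xi)=-\frac{\ln(1-\alpha\xi)}{\beta}.$$
Then $1<R<1/\alpha$, the function $\Gamma$ is holomorphic for $|\xi|<1/\alpha$, and $\Gamma(0)=0$, $\Gamma(1)=1$. For $|\xi|\le R$, the number $1-\alpha\xi$ has positive real part and modulus between $\exp(-\beta)/2$ and $2$. Therefore
$$-\frac{\ln2}{\beta}\le\mathrm{Re}\,\Gamma(\xi)\le1+\frac{\ln2}{\beta},\qquad|\mathrm{Im}\,\Gamma(\xi)|\le\frac{\pi}{2\beta}.$$
So $\Gamma(\xi)$ is within $2/\beta$ of the segment $[0,1]$, and $|\Gamma(\xi)|+|1-\Gamma(\xi)|\le1+4/\beta=1+p/2$.

Write $\Phi^f(\Gamma(\xi))=\sum_{m\ge0}\Psi_m\xi^m$. By (\ref{eq:ellipse}) and Cauchy's integral formula on the circle of radius $R$, we have $\|\Psi_m\|_2\le sR^{-m}$. Setting $\xi=1$ gives
$$\Big\|f-\sum_{m\le d}\Psi_m\Big\|_2\le\sum_{m>d}sR^{-m}=\frac{sR^{-d}}{R-1}.$$
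Let $\lambda_j$ be the sum of the Taylor coefficients of $\Gamma^j$ of orders $0,\dots,d$. It is real, and it is zero for $j>d$ because $\Gamma(0)=0$. Hence $\sum_{m\le d}\Psi_m=\sum_{|A|\le d}\lambda_{|A|}Q_A$. Since $|\Gamma|\le2$ on the unit circle, each Taylor coefficient of $\Gamma^j$ has magnitude at most $2^j$. Thus $|\lambda_j|\le(d+1)2^d\le4^d$ for $j\le d$.
\end{proof}

It remains to discard the light components.

\begin{theorem}\label{th:structure}
For every $s\ge1$ and $\eps\in(0,1/2]$ there are integers $d,L=O(\log(s/\eps))$ and a number $\theta=(\eps/s)^{O(1)}$, depending only on $s,\eps,p$, with the following property. Let $f$ be an $s$-term sum. Let $\cS$ be the family of sets of size at most $d$ that are contained in the variables of a term of $f$ of length at most $L$, and let $\cH=\{A\in\cS:\|Q_A\|_\infty\ge\theta\}$. Then, with the $\lambda_j$ of Lemma~\ref{lem:extrapolate},
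$$\Big\|f-\sum_{A\in\cH}\lambda_{|A|}Q_A\Big\|_2\le\eps .$$
\end{theorem}
\begin{proof}
Choose the least $d$ with $sR^{-d}/(R-1)\le\eps/3$, then the least $L$ with $s(8/p)^d(1-p/2)^L\le\eps/3$, and let $\theta=\eps/(3s\,2^L4^d)$. We start from the approximation in Lemma~\ref{lem:extrapolate} and remove two groups of sets.

A set $A\notin\cS$ of size at most $d$ receives contributions only from terms of length greater than $L$. For such a term, with variable set $V$, Lemma~\ref{lem:term} gives
$$\sum_{|A|\le d}\|Q_A^t\|_\infty\le(2/p)^d\sum_{A\subseteq V}(p/2)^{|A|}(1-p)^{|V|-|A|}\le(2/p)^d(1-p/2)^L .$$
As $|\lambda_j|\le4^d$, removing all these sets changes the approximation by at most $\eps/3$ at every point. Next, $|\cS|\le s2^L$, so removing $\cS\setminus\cH$ changes it by at most $s2^L4^d\theta=\eps/3$.
\end{proof}

Note that $\cS$ depends on the representation of $f$ but not on the distribution. We will also use the fact that a heavy component involves only influential variables.

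\begin{lemma}\label{lem:influence}
If $i\in A$ then $\|Q_A\|_\infty\le(2/p)^{|A|}\|\partial_if\|_2$.
\end{lemma}
\begin{proof}
Pair each $C\subseteq A\setminus\{i\}$ with $C\cup\{i\}$ in (\ref{eq:def}). Each of the $2^{|A|-1}$ pairs contributes at most $2\E|\partial_if(x^{C\leftarrow e})|$. Within a product distribution of the mixture, $x^{C\leftarrow e}$ is distributed as $x$ conditioned on an event of probability at least $p^{|C|}$. Hence $\E|\partial_if(x^{C\leftarrow e})|\le p^{-|C|}\E|\partial_if(x)|\le p^{-|A|}\|\partial_if\|_2$.
\end{proof}

\section{Recovery of the Heavy Components from Random Examples}\label{sec:recover}
We now work in the model of Definition~\ref{def:model}. We show how to estimate a given component, why a greedy search reaches all the heavy ones, and how to locate the thresholds.

\subsection{A One-Sided Weight Function}
To estimate $\E[f(x^{C\leftarrow e})]$ it is not enough to keep the examples in which $x$ agrees with $e$ on $C$. Doing so favors some values of $z$ and thereby changes the distribution of the other bits. We need a weight that is supported on these examples and has the same expectation for every $z$. We allow the weight to be negative, and begin with one dimension.

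\begin{lemma}\label{lem:onedim}
There are a constant $C_1\ge1$ and functions $\omega_0,\omega_1,\ldots:\R\to\R$ that vanish outside $(0,1]$, such that $\omega_j$ can be evaluated in time $\poly(j+1)$, $\sup|\omega_j|\le C_1^{j+1}$, and for $g\sim N(0,\sigma^2)$,
$$\big|\E[\omega_j(z+g)]-1\big|\le4^{-j}\qquad\text{for all }z\in[-2,2].$$
\end{lemma}
\begin{proof}
Let $P_k(r)=\sqrt{2k+1}\sum_{i\le k}(-1)^{k+i}\binom ki\binom{k+i}{i}r^i$ be the orthonormal Legendre polynomials on $[0,1]$. For $m\ge1$ put $\pi_m=\sum_{k\le m}\E[P_k(g)]\,P_k$. By orthonormality,
\begin{equation}\label{eq:moments}
\int_0^1\pi_m(r)q(r)\,dr=\E[q(g)]\qquad\text{for every polynomial $q$ of degree at most $m$.}
\end{equation}
The coefficients of $P_k$ have total magnitude at most $\sqrt{2k+1}\,8^k$, and $\E|g|^i\le(\sigma\sqrt i)^i$ for $i\ge1$. So $|\pi_m|\le2^{O(m)}m^{m/2}$ on $[0,1]$. Let $W_m=\pi_m/\varphi$ on $(0,1]$ and $W_m=0$ elsewhere. It obeys a bound of the same form.

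Since $\varphi(r-z)/\varphi(r)=\exp(rz/\sigma^2-z^2/2\sigma^2)$ and $\E\exp(gz/\sigma^2)=\exp(z^2/2\sigma^2)$,
$$\E[W_m(z+g)]-1=\exp(-z^2/2\sigma^2)\Big(\int_0^1\pi_m(r)\exp(rz/\sigma^2)\,dr-\E\exp(gz/\sigma^2)\Big).$$
By (\ref{eq:moments}), in both terms inside the parentheses we may replace the exponential by its Taylor remainder after degree $m$. For $|z|\le2$ the remainder at $r$ has magnitude at most
$$\frac{(2|r|/\sigma^2)^{m+1}\exp(2|r|/\sigma^2)}{(m+1)!}.$$
On $[0,1]$ this is $2^{O(m)}m^{-m}$, so the integral contributes at most $2^{O(m)}m^{-m/2}$. By the Cauchy-Schwarz inequality, $\E[|g|^{m+1}\exp(2|g|/\sigma^2)]\le2^{O(m)}m^{m/2}$, so the expectation also contributes at most $2^{O(m)}m^{-m/2}$. Thus for some constant $C_0\ge2$, all $m\ge1$ and all $|z|\le2$,
$$\sup|W_m|\le(C_0m)^{m/2},\qquad\big|\E[W_m(z+g)]-1\big|\le(C_0/m)^{m/2}.$$

For $m\ge m_0=\lceil C_0^2\rceil$ these two bounds are at most $m^m$ and $m^{-m/4}$. Let $\omega_j=W_m$ for the least $m\ge m_0$ with $m^m\ge256^j$. The error is then at most $4^{-j}$. If $m>m_0$, minimality gives $m^m\le(m-1)^{3(m-1)}<256^{3j}$. So we can take $C_1=\max\{m_0^{m_0},256^3\}$.
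\end{proof}

In $k$ dimensions, the product of $k$ copies of $\omega_j$ has error about $k4^{-j}$, and our bound on its size is $C_1^{(j+1)k}$. For $j$ and $k$ logarithmic this is quasi-polynomial. The sparse grid of \citet{Smolyak63} replaces the product $jk$ in the exponent by a sum.

\begin{lemma}\label{lem:kernel}
For every $k\ge1$ and $\eta\in(0,1)$ there is $\Omega:\R^k\to\R$ that vanishes outside $(0,1]^k$ and satisfies, for $g\sim N(0,\sigma^2I_k)$,
$$\big|\E[\Omega(z+g)]-1\big|\le\eta\qquad\text{for all }z\in[-2,2]^k.$$
Both $\sup|\Omega|$ and the time to evaluate $\Omega$ are at most $\poly(2^k/\eta)$.
\end{lemma}
\begin{proof}
Let $\Delta_0=\omega_0$ and $\Delta_j=\omega_j-\omega_{j-1}$ for $j\ge1$. Put $J=\lceil\log_2(10^k/\eta)\rceil$ and
$$\Omega(r)=\sum_{j_1+\dots+j_k\le J}\ \prod_{i=1}^k\Delta_{j_i}(r_i).$$
There are at most $2^{J+k}$ summands, each of magnitude at most $2^kC_1^{J+k}$. This gives the bounds on size and time.

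Let $E_j(z_i)=\E[\Delta_j(z_i+g_i)]$. By Lemma~\ref{lem:onedim}, $|E_j(z_i)|\le5\cdot4^{-j}$ and $\sum_{j\ge0}E_j(z_i)=1$. Hence the sum of $\prod_iE_{j_i}(z_i)$ over all $(j_1,\dots,j_k)$ converges absolutely to $1$. By independence, $\E[\Omega(z+g)]$ is the part of this sum with $\sum_ij_i\le J$. The remaining part has magnitude at most
$$\sum_{j_1+\dots+j_k>J}\ \prod_i5\cdot4^{-j_i}\le2^{-J}\Big(\sum_{j\ge0}5\cdot2^{-j}\Big)^k=2^{-J}10^k\le\eta .$$
\end{proof}

The following theorem holds for every bounded $f$ and for all values of the rates.

\begin{theorem}\label{th:estimate}
For every $d\ge1$ and $\eta\in(0,1)$ there is $\nu=(\eta/2^d)^{O(1)}$ with the following property. Suppose we are given a set $A$ of size at most $d$ and numbers $\hat\tau_i\in[-1,1]$ with $|\hat\tau_i-\tau_i|\le\nu$ for $i\in A$. Then $\|Q_A\|_\infty$ can be estimated within $\eta$, with probability at least $1-\delta$, from random examples in time $\poly(n,2^d/\eta,\log(1/\delta))$.
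\end{theorem}
\begin{proof}
Let $\eta'=\eta2^{-d}/3$. By (\ref{eq:def}), it suffices to estimate each of the at most $3^d$ numbers $\E[f(x^{C\leftarrow e})]$, for $C\subseteq A$, within $3\eta'$. For $C=\emptyset$ we average the labels. Otherwise take $\Omega$ from Lemma~\ref{lem:kernel} with $k=|C|$ and error $\eta'$, and give an example the weight
$$Y=\Omega\big((e_i(u_i-\hat\tau_i))_{i\in C}\big).$$
Given $z$, the weight $Y$ depends only on the noise in $C$, and $f(x^{C\leftarrow e})$ depends only on the noise outside $C$. They are therefore conditionally independent. The argument of $\Omega$ is Gaussian with covariance $\sigma^2I$ and mean in $[-2,2]^C$, so $|\E[Y\mid z]-1|\le\eta'$. It follows that
$$\big|\E[f(x^{C\leftarrow e})Y]-\E[f(x^{C\leftarrow e})]\big|\le\eta'.$$
If $Y\ne0$ then $x=x^{C\leftarrow e}$, unless some $u_i$ with $i\in C$ lies between $\tau_i$ and $\hat\tau_i$. The density of $u_i$ is at most $1/\sigma$, so this exception has probability at most $d\nu/\sigma$. Since $\E[yY]=\E[f(x)Y]$, we get
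$$\big|\E[yY]-\E[f(x^{C\leftarrow e})Y]\big|\le2\sup|\Omega|\cdot d\nu/\sigma\le\eta'$$
for a suitable $\nu=(\eta/2^d)^{O(1)}$. Finally $|yY|\le\poly(2^d/\eta)$. By Hoeffding's inequality and a union bound, empirical averages estimate all the numbers $\E[yY]$ within $\eta'$ in the stated time.
\end{proof}

\subsection{Subsets of Heavy Components}
The randomness of the rates enters through a small-ball estimate for multilinear polynomials, of the kind used by \citet{KT08}. We include a short proof. Let $\|P\|_{\max}$ denote the largest magnitude of a coefficient of $P$.

\begin{lemma}\label{lem:smallball}
Let $P$ be a multilinear polynomial in $m$ variables and let $r$ be uniform in $[0,c]^m$. For every $\delta>0$,
$$\pr\big[|P(r)|<\delta^2(c/8)^m\|P\|_{\max}\big]\le\delta.$$
\end{lemma}
\begin{proof}
We may assume that $P\neq0$. By Markov's inequality it suffices to prove $\E|P(r)|^{-1/2}\le(8/c)^{m/2}\|P\|_{\max}^{-1/2}$. First let $P=\alpha+\beta r_1$. If $|\beta|\ge|\alpha|$, the expectation is at most
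$$|\beta|^{-1/2}\cdot\frac1c\int_{-c/2}^{c/2}|r|^{-1/2}dr=(8/c)^{1/2}|\beta|^{-1/2}.$$
If $|\beta|<|\alpha|$, then $|P|\ge|\alpha|/2$ because $c\le1/2$, and the bound holds again.

In general, regard $P$ as a polynomial in $r_2,\dots,r_m$. One of its coefficients is $\alpha+\beta r_1$ with $\max\{|\alpha|,|\beta|\}=\|P\|_{\max}$. By induction, the expectation over $r_2,\dots,r_m$ is at most $(8/c)^{(m-1)/2}|\alpha+\beta r_1|^{-1/2}$. Averaging over $r_1$ completes the proof.
\end{proof}

The link between $Q_A$ and $Q_S$ for $A\subseteq S$ is that overwriting a bit is, formally, a special choice of its two rates.

\begin{lemma}\label{lem:hereditary}
There is a constant $\rho\in(0,1)$ such that for all $\D,\tau,f$, all $A\subseteq S\subseteq[n]$, all $e\in\pmn$ and all $\delta>0$,
$$\pr_{a,b}\big[|Q_A(e)|<\delta^2\rho^{|S\setminus A|}\,|Q_S(e)|\big]\le\delta .$$
\end{lemma}
\begin{proof}
Let $m_i(r)=\E[\sgn(r+g_i-\tau_i)]$. Given $v$, the bits $x_i$ are independent with means
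$$\mu_i=(1-a_i-b_i)\,m_i(v_i)+a_i\,m_i(1)+b_i\,m_i(-1).$$
Identifying $f$ with its multilinear extension, we have $\E[f(x^{C\leftarrow e})]=\E_v[f(\mu^{C\leftarrow e})]$. Let $I=S\setminus A$ and fix the rates outside $I$. Then $Q_A(e)$ is a polynomial $P$ in the $2|I|$ remaining rates, and $P$ is affine in each pair $(a_i,b_i)$.

Put $\kappa=4\varphi(2)$. The gap $G_i=m_i(1)-m_i(-1)=2\pr[|g_i-\tau_i|\le1]$ lies in $[\kappa,2]$. Define
$$a_i^*=\frac{e_i-m_i(-1)}{G_i},\qquad b_i^*=\frac{m_i(1)-e_i}{G_i}.$$
These numbers sum to $1$ and have magnitude at most $2/\kappa$. Substituting them for $(a_i,b_i)$ makes $\mu_i=e_i$ for every $v$. For $B\subseteq I$, let $P_B$ be the value of $P$ when this substitution is made for all $i\in B$ and the other rates keep their actual values. By (\ref{eq:def}),
$$Q_S(e)=\sum_{B\subseteq I}(-1)^{|I\setminus B|}P_B .$$
Each $|P_B|$ is at most $(1+4/\kappa)^{|I|}\|P\|_{\max}\le(6/\kappa)^{|I|}\|P\|_{\max}$. So $|Q_S(e)|\le(12/\kappa)^{|I|}\|P\|_{\max}$ for all values of the rates in $I$. By Lemma~\ref{lem:smallball}, with probability at least $1-\delta$ we have $|Q_A(e)|\ge\delta^2(c/8)^{2|I|}\|P\|_{\max}$. This proves the lemma with $\rho=c^2\kappa/768$.
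\end{proof}

\begin{corollary}\label{cor:hereditary}
Let $f$ be an $s$-term sum, let $\eps,\delta\in(0,1/2]$, and let $\theta$ and $\cH$ be as in Theorem~\ref{th:structure}. There is $\theta'=\theta'(s,\eps,\delta)=(\eps\delta/s)^{O(1)}$, with $\theta'\le\theta$, such that the following holds with probability at least $1-\delta$ over the rates. Every subset $A$ of every set in $\cH$ has $\|Q_A\|_\infty\ge\theta'$. In particular, either $\|f\|_2\le\eps$ or $|\E[f]|\ge\theta'$.
\end{corollary}
\begin{proof}
The family $\cS$ does not depend on the rates. Apply Lemma~\ref{lem:hereditary} with failure probability $\delta'=\delta/(s2^L4^d)$ to every $S\in\cS$, every $A\subseteq S$ and every setting of $e$ on $S$. The first claim follows with $\theta'=(\delta')^2\rho^d\theta$. If $\cH$ is empty then $\|f\|_2\le\eps$ by Theorem~\ref{th:structure}. Otherwise take $A=\emptyset$.
\end{proof}

\subsection{Locating the Thresholds}
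The threshold of an influential attribute shows up as a jump in the labeled density of that attribute alone.

\begin{theorem}\label{th:thresholds}
There is an algorithm that, given $\zeta,\nu,\delta\in(0,1/2]$ and random examples of an $s$-term sum $f$, runs in time $\poly(ns/(\zeta\nu\delta))$ and outputs a set $F\subseteq[n]$ and numbers $\hat\tau_i\in[-1,1]$ for $i\in F$. With probability at least $1-\delta$ over the rates and the examples, $|\hat\tau_i-\tau_i|\le\nu$ for all $i\in F$, and $\|\partial_if\|_2\le\zeta$ for all $i\notin F$.
\end{theorem}
\begin{proof}
Fix $i$ and let $\delta_0=\delta/(3n)$. Define
$$H_0(r)=\E\Big[\frac{f_{i,1}(x)+f_{i,-1}(x)}2\,\varphi(r-z_i)\Big],\qquad H_1(r)=\E\big[\partial_if(x)\,\varphi(r-z_i)\big].$$
Both functions are $K$-Lipschitz for $K=\sup|\varphi'|$. Conditioning on $z$ shows that for every interval $B$,
\begin{equation}\label{eq:density}
\E\big[y\,\ind[u_i\in B]\big]=\int_B\big(H_0(r)+\sgn(r-\tau_i)H_1(r)\big)\,dr .
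\end{equation}

We first bound the jump $H_1(\tau_i)$ from below. The function $\partial_if$ is an $s$-term sum. By Corollary~\ref{cor:hereditary}, with probability at least $1-\delta_0$, either $\|\partial_if\|_2\le\zeta$ or $|\E[\partial_if]|\ge\theta'(s,\zeta,\delta_0)$. Moreover
$$H_1(\tau_i)=(1-a_i-b_i)\,\E[\partial_if(x)\varphi(\tau_i-v_i)]+\big(a_i\varphi(\tau_i-1)+b_i\varphi(\tau_i+1)\big)\E[\partial_if],$$
and neither expectation depends on $(a_i,b_i)$. This affine function of $(a_i,b_i)$ takes the value $\varphi(\tau_i-1)\E[\partial_if]$ at $(1,0)$, so it has a coefficient of magnitude at least $\varphi(2)|\E[\partial_if]|/2$. Apply Lemma~\ref{lem:smallball} and take a union bound over $i$. With probability at least $1-2\delta/3$, every $i$ with $\|\partial_if\|_2>\zeta$ has
$$|H_1(\tau_i)|\ge\gamma:=\delta_0^2\,(c/8)^2\,\varphi(2)\,\theta'(s,\zeta,\delta_0)/2 .$$

Let $w=\min\{\nu/2,\gamma/(48K)\}$. For every $i$ and every integer multiple $r$ of $w$ in $[-1,1]$, the algorithm estimates
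$$T_i(r)=\frac1w\,\E\Big[y\big(\ind[r+w<u_i\le r+2w]-\ind[r-2w<u_i\le r-w]\big)\Big]$$
within $\gamma/4$, with total failure probability $\delta/3$. If some estimate for $i$ has magnitude at least $\gamma$, it puts $i$ in $F$ and lets $\hat\tau_i$ be the corresponding $r$.

If $|r-\tau_i|>2w$, both intervals lie on the same side of $\tau_i$, and (\ref{eq:density}) gives $|T_i(r)|\le6Kw\le\gamma/4$. Such an $r$ is never selected, so $|\hat\tau_i-\tau_i|\le2w\le\nu$. On the other hand, some grid point has $|r-\tau_i|\le w$. Its two intervals lie on opposite sides of $\tau_i$ and within $3w$ of it, so $|T_i(r)-2H_1(\tau_i)|\le12Kw\le\gamma/4$. Hence every $i$ with $|H_1(\tau_i)|\ge\gamma$ is put in $F$.
\end{proof}

\section{Applications to Learning}\label{sec:apps}
We first combine these results into an algorithm for sums of terms, and then derive the consequences for decision trees and DNF expressions.

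\subsection{Learning Sums of Terms}
\begin{theorem}\label{th:main}
Let $\sigma>0$ and $c\in(0,1/2]$ be constants. There is an algorithm {\tt LearnTermSum} such that, for every distribution $\D$ on $[-1,1]^n$, every $\tau\in[-1,1]^n$, every $s$-term sum $f$ and all $\eps,\delta\in(0,1/2]$, the following holds. Given random examples as in Definition~\ref{def:model}, it runs in time $\poly(n,s,1/\eps,1/\delta)$. With probability at least $1-\delta$ over the rates and the examples, it outputs $h:\R^n\to[-1,1]$ with $\E[(h(u)-f(x))^2]\le\eps$.
\end{theorem}
\begin{proof}
Take $d$, $\theta$ and $\cH$ from Theorem~\ref{th:structure} for accuracy $\eps_0=\sqrt\eps/2$, and let $\theta'=\theta'(s,\eps_0,\delta/4)$. Set
$$N=1+4sp^{-d}/\theta',\qquad M=16^dN,\qquad\zeta=(p/2)^d\theta/2,\qquad\eta=\eps/(24M^2).$$
Let $\nu\le1/2$ be small enough for Theorem~\ref{th:estimate} with accuracy $\theta'/4$, and also at most $\sigma\eta/(4n)$. The numbers $2^d,N,M,1/\zeta,1/\eta$ and $1/\nu$ can all be taken to be $\poly(ns/(\eps\delta))$. The algorithm has three phases, each using fresh examples.

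\begin{enumerate}
\item {\bf Locate the thresholds.} Run the algorithm of Theorem~\ref{th:thresholds} with $\zeta,\nu,\delta/4$. For $i\in F$ let $\hat x_i=\sgn(u_i-\hat\tau_i)$.

\item {\bf Collect the heavy components.} Start with the list $\cL=\{\emptyset\}$. For each $A\in\cL$ with $|A|<d$ and each $i\in F\setminus A$, estimate $\|Q_{A\cup\{i\}}\|_\infty$ within $\theta'/4$, with failure probability $\delta/(4nN)$, by Theorem~\ref{th:estimate}. Add $A\cup\{i\}$ to $\cL$ if the estimate is at least $\theta'/2$. Abort if $|\cL|$ exceeds $N$.

\item {\bf Fit a polynomial.} Consider the polynomials $q=\sum_{A\in\cL}q_A\chi_A$ with $\sum_A|q_A|\le M$. Find one that minimizes, within $\eps/4$, the empirical average of $q(\hat x)^2-2yq(\hat x)$ over $O(\eta^{-2}\log(N/\delta))$ examples. Output $h(u)=q(\hat x)$, truncated to $[-1,1]$.
\end{enumerate}
The second phase makes at most $nN$ estimates, and the third solves a convex quadratic program in at most $N$ variables. The running time is therefore polynomial.

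With probability at least $1-3\delta/4$, the conclusions of Corollary~\ref{cor:hereditary} and Theorem~\ref{th:thresholds} hold and all estimates of the second phase are accurate. Assume this. Every nonempty set in $\cL$ then has $\|Q_A\|_\infty\ge\theta'/4$. By Lemma~\ref{lem:term} there are at most $4sp^{-d}/\theta'$ such sets of size at most $d$, so the algorithm does not abort. By Lemma~\ref{lem:influence}, every variable of a set in $\cH$ has $\|\partial_if\|_2\ge(p/2)^d\theta>\zeta$ and so belongs to $F$. By Corollary~\ref{cor:hereditary} and induction on size, $\cL$ contains every subset of every set in $\cH$.

Let $q^*=\sum_{A\in\cH}\lambda_{|A|}Q_A$. By Theorem~\ref{th:structure}, $\|q^*-f\|_2^2\le\eps/4$. Each $Q_A$ is a combination of the at most $2^d$ monomials $\chi_B$ with $B\subseteq A$, with coefficients of magnitude at most $\|Q_A\|_\infty\le2^d$. So $q^*$ is supported on $\cL$ and has spectral norm at most $N\cdot4^d\cdot4^d=M$. It is thus a candidate in the third phase.

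The bits $\hat x$ and $x$ differ somewhere on $F$ with probability at most $n\nu/\sigma\le\eta/4$. Together with Hoeffding's inequality, this shows that with probability at least $1-\delta/4$ the empirical averages of $y\chi_A(\hat x)$ and $\chi_A(\hat x)\chi_B(\hat x)$ are within $\eta$ of $\E[f\chi_A]$ and $\E[\chi_A\chi_B]$, for all $A,B\in\cL$. In that case the empirical objective of every candidate $q$ is within $(M^2+2M)\eta\le\eps/8$ of $\|q-f\|_2^2-\|f\|_2^2$. Hence the polynomial found satisfies
$$\|q-f\|_2^2\le\|q^*-f\|_2^2+2\cdot\eps/8+\eps/4\le3\eps/4 .$$
Truncation to $[-1,1]$ does not increase the error. Evaluating the truncated polynomial on $\hat x$ instead of $x$ adds at most $4\cdot\eta/4\le\eps/4$.
\end{proof}

\subsection{Learning Decision Trees and DNF Expressions}
A DNF expression is called \emph{satisfy-$k$} if no point satisfies more than $k$ of its terms. The case $k=1$ is that of disjoint DNF.

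\begin{corollary}\label{cor:trees}
In the model of Definition~\ref{def:model}, for every $\D$ and $\tau$, the following classes are learnable from random examples with probability $1-\delta$.
\begin{enumerate}
\item Boolean decision trees with $s$ leaves, to classification error $\eps$, in time $\poly(n,s,1/\eps,1/\delta)$.
\item Satisfy-$k$ DNF expressions with $s$ terms, to classification error $\eps$, in time $\poly(n,s^k,1/\eps,1/\delta)$.
\item Averages of trees with leaf values in $[-1,1]$ and $s$ leaves in total, to squared error $\eps$, in time $\poly(n,s,1/\eps,1/\delta)$.
\end{enumerate}
The first two statements also hold under random classification noise of rate at most a given $\beta<1/2$, with an additional factor $\poly(1/(1-2\beta))$ in the running time.
\end{corollary}
\begin{proof}
Trees and their averages are $s$-term sums, with one term for each leaf. By inclusion-exclusion, a $\{-1,1\}$-valued satisfy-$k$ DNF with terms $t_1,\dots,t_s$ equals
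$$-1+2\sum_{I\subseteq[s],\ 1\le|I|\le k}(-1)^{|I|+1}\prod_{j\in I}t_j .$$
A product of terms is a term or zero, so this is a $(2s^k+1)$-term sum. Now apply Theorem~\ref{th:main}. For Boolean $f$ we have $\pr[\sgn(h(u))\ne f(x)]\le\E[(h(u)-f(x))^2]$. With noise of rate $\beta'\le\beta$, the conditional mean of the label is $(1-2\beta')f(x)$, which is again a sum of terms, and squared error $\eps(1-2\beta)^2$ suffices.
\end{proof}

\subsection{Learning from One Additional Bit per Attribute}
For Boolean data, the setting of \citet{KT08}, the learner does not need the real-valued measurements. It is enough to know which of them are far from the threshold.

\begin{corollary}\label{cor:onebit}
Suppose it is known that $\D$ is supported on $\pmn$ and that $\tau=0$. Then Theorem~\ref{th:main} and Corollary~\ref{cor:trees} hold for a learner that sees only $x$, the label and the bits $\ind[|u_i|>1]$. Its hypothesis is a function of $x$ alone.
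\end{corollary}
\begin{proof}
Here $z_i\in\{-1,1\}$. Consider the $2\times2$ matrix whose row for $z_i$ is
$$\big(\pr[0<z_i+g_i\le1],\ \pr[z_i+g_i>1]\big).$$
It is invertible, because the likelihood ratio $\varphi(r-1)/\varphi(r+1)$ is strictly increasing in $r$. So there is a fixed linear combination $\omega$ of $\ind[0<r\le1]$ and $\ind[r>1]$ with $\E[\omega(z_i+g_i)]=1$ for both values of $z_i$. In the proof of Theorem~\ref{th:estimate}, use the weight $Y=\prod_{i\in C}\omega(e_iu_i)$. It can be computed from the observed bits, has magnitude $2^{O(|C|)}$, vanishes unless $x=x^{C\leftarrow e}$, and satisfies $\E[Y\mid z]=1$. Now run the last two phases of {\tt LearnTermSum} with $F=[n]$ and $\hat\tau=0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Awasthi et~al.(2013)]{AFK13}
P.~Awasthi, V.~Feldman, and V.~Kanade. Learning using local membership queries. In \emph{COLT}, 2013.

\bibitem[Barvinok(2016)]{Barvinok16}
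A.~Barvinok. \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.

\bibitem[Blanc et~al.(2021)]{BLQT21}
G.~Blanc, J.~Lange, M.~Qiao, and L.-Y. Tan. Decision tree heuristics can fail, even in the smoothed setting. arXiv:2107.00819, 2021.

\bibitem[Blum et~al.(1994)]{BFJ94}
A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.

\bibitem[Brutzkus et~al.(2020)]{BDM20}
A.~Brutzkus, A.~Daniely, and E.~Malach. ID3 learns juntas for smoothed product distributions. In \emph{COLT}, 2020.

\bibitem[Bshouty(1995)]{Bshouty95}
N.~Bshouty. Exact learning Boolean functions via the monotone theory. \emph{Information and Computation}, 123(1), 1995.

\bibitem[Chandrasekaran and Klivans(2025)]{CK25}
G.~Chandrasekaran and A.~Klivans. Learning juntas under Markov random fields. arXiv:2506.00764, 2025.

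\bibitem[Chandrasekaran et~al.(2024)]{CKKMS24}
G.~Chandrasekaran, A.~Klivans, V.~Kontonis, R.~Meka, and K.~Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. In \emph{COLT}, 2024.

\bibitem[Chandrasekaran et~al.(2026)]{CGMV26}
G.~Chandrasekaran, J.~Gaitonde, A.~Moitra, and A.~Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.

\bibitem[Eckles et~al.(2020)]{EIWW20}
D.~Eckles, N.~Ignatiadis, S.~Wager, and H.~Wu. Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458, 2020.

\bibitem[Ehrenfeucht and Haussler(1989)]{EH89}
A.~Ehrenfeucht and D.~Haussler. Learning decision trees from random examples. \emph{Information and Computation}, 82(3), 1989.

\bibitem[Feldman(2012)]{Feldman12}
V.~Feldman. Learning DNF expressions from Fourier spectrum. In \emph{COLT}, 2012. arXiv:1203.0594.

\bibitem[Friedman(2001)]{Friedman01}
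J.~Friedman. Greedy function approximation: a gradient boosting machine. \emph{Annals of Statistics}, 29(5), 2001.

\bibitem[Hiabu et~al.(2023)]{HMW23}
M.~Hiabu, J.~Meyer, and M.~Wright. Unifying local and global model explanations by functional decomposition of low dimensional structures. In \emph{AISTATS}, 2023.

\bibitem[Jackson(1997)]{Jackson97}
J.~Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. \emph{Journal of Computer and System Sciences}, 55(3), 1997.

\bibitem[Kalai and Teng(2008)]{KT08}
A.~T. Kalai and S.-H. Teng. Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933, 2008.

\bibitem[Kalai et~al.(2009)Kalai, Samorodnitsky, and Teng]{KST09}
A.~T. Kalai, A.~Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. In \emph{FOCS}, 2009.

\bibitem[Kushilevitz and Mansour(1993)]{KM93}
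E.~Kushilevitz and Y.~Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM Journal on Computing}, 22(6), 1993.

\bibitem[Mossel et~al.(2004)]{MOS04}
E.~Mossel, R.~O'Donnell, and R.~Servedio. Learning functions of $k$ relevant variables. \emph{Journal of Computer and System Sciences}, 69(3), 2004.

\bibitem[Smolyak(1963)]{Smolyak63}
S.~Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Doklady Akademii Nauk SSSR}, 148(5), 1963.

\bibitem[Spielman and Teng(2004)]{ST04}
D.~Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51(3), 2004.

\bibitem[Vardi(2026)]{Vardi26}
G.~Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
\end{thebibliography}

\end{document}
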